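# Beyond a Common Query: Worst-Case Transport Cost and Token Budgets for Prompt Paths

Claude

*Autonomous unpublished manuscript*

## Abstract

A shared prompt cannot always move image features along the shortest path between two reachable endpoints. This extra cost has been computed for a head with one common query and zero content values, where the number of prompt tokens plays no role. We study one attention head with arbitrary image-dependent queries. The endpoints have $m\ge2$ tokens, the path may use $M\ge m$, and each token has a free key, value and scalar gate. We bound the worst-case ratio of minimum action to squared same-image distance. The worst case ranges over all dimensions and all finite weighted data on which the change in log-normalizer has spread at most $\Lambda$.

When prompts and content share a softmax, the ratio is **infinite for $M<2m$**. For **every $M\ge2m$** it equals a variational constant $\Gamma(\Lambda)$, asymptotic to $\Lambda/6$, which cross-fading the two prompts achieves. When the softmax contains only prompts, the ratio is one exactly when $M\ge m^2$. Our main theorem shows that in this case it is still at least $(1-14M/m^2)\Gamma(\Lambda)$. Thus **no path with $o(m^2)$ tokens asymptotically improves on cross-fading in the worst case**. Without a bound on the spread, the prompt-only ratio is infinite below $m^2/14$ tokens and exactly one from $m^2$ on.

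## 1 Introduction

Prompts adapt a frozen transformer through a few tokens that all inputs share (Li & Liang, 2021; Jia et al., 2022). Replacing one prompt by another therefore moves every image's features at once. Zheng et al. (2026) asked how much more this motion must cost than unconstrained transport. They solved a head with a common query and zero content values. Its features form a cone, three distinct content normalizers force a gap, and extra tokens change nothing.

Their reduction to two aggregate coordinates needs the common query. They observe that in a vision transformer this holds for the class token of the first block and fails in later blocks. With image-dependent queries, each extra token enlarges the attainable family, and the geometry is no longer that of a surface. We therefore ask: *how much can shared attention cost in general, and how many tokens does a short path need?*

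One path is available for any data once the budget is doubled. Keep both prompts, and fade the first out while fading the second in. Each image then travels along its own straight segment, but the images do so at different times. We show that this loss of synchrony is exactly the worst-case cost of a shared softmax. With one token fewer, the cost has no bound.

Content might seem to be the only obstacle. If prompts have their own softmax, as in cross-attention prompting (Huang et al., 2025), a product construction with $m^2$ tokens synchronizes all images. One might hope that a few spare tokens, placed with knowledge of the data and moved along the way, would recover most of this gain. Our main theorem rules this out in the worst case, even with unbounded keys and values.

The paper makes three contributions.

1. For a head with content, we find the **exact worst-case ratio at every token budget**, with a threshold at $2m$ (Theorem 4.2).
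2. For a prompt-only head, we prove that **the same constant persists until the budget is quadratic** (Theorem 4.3).
3. We extend the upper bound to the **hidden states of deep multihead transformers**, at the cost of a depth factor and a condition number (Proposition 4.5).

## 2 Related Work

**Prompt paths and their limits.** The action problem and the midpoint certificate for a positive gap come from Zheng et al. (2026). Their extensions cover small content perturbations, aligned heads, and families with a projection close to their cone. The decomposition of attention into prompt and content parts appears in He et al. (2022) and Petrov et al. (2024), and our cross-fade identity follows from it. Mode connectivity studies low-loss paths (Garipov et al., 2018). The idea of holding two solutions at once in spare capacity is familiar there (Kuditipudi et al., 2019).

**Fusing attention heads.** Usami et al. (2026) record the product construction for a sum of heads. They prove that one head needs $2^d$ tokens to represent a sum of $d$ coordinate sigmoids. Theorem 4.3(b) uses that construction and is a finite-data counterpart of their lower bound. Such representation bounds exclude the straight path but allow an almost equally short one. Theorem 4.3(a) bounds the length of every path.

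**Tools.** D'Angelo & Lebl (2010) and Forbes et al. (2016) bound the number of monomials of a multiple in terms of its divisor. We need a bound that grows with the cofactor, and prove one in Lemma B.1. Lemma C.3 rests on a divergence identity related to the recurrence for simplex splines (Micchelli, 1980).

## 3 Preliminaries

### 3.1 Shared attention with image-dependent queries

Image $i\in\{1,\dots,N\}$ has a weight $p_i>0$, a query $q_i\in\mathbb R^d$, a content normalizer $Z_i\ge0$ and a content numerator $A_i\in\mathbb R^r$. A prompt $P$ is a nonempty list of tokens, each with a key $k_j\in\mathbb R^d$, a value $v_j\in\mathbb R^r$ and a gate $g_j>0$. Put
$$
\kappa_P(q)=\sum_j g_je^{q\cdot k_j},\qquad w_P(q)=\sum_j g_je^{q\cdot k_j}v_j,\qquad z_i(P)=\frac{A_i+w_P(q_i)}{Z_i+\kappa_P(q_i)}.
$$
A gate is an additive logit bias. It can be absorbed into the key if all queries share a nonzero constant coordinate, as they do in the head of Zheng et al. The head is *prompt-only* if every $Z_i$ and $A_i$ is zero. We then write $f_P=w_P/\kappa_P$.

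### 3.2 Feature paths and kinetic action

Let $\|z\|^2=\sum_ip_i|z_i|^2$, and fix prompts $P_0,P_1$ with $D=\|z(P_1)-z(P_0)\|>0$. An absolutely continuous path $z(t)$, $t\in[0,1]$, from $z(P_0)$ to $z(P_1)$ is *admissible* if each of its points is produced by a prompt with at most $M$ tokens. Constant-speed reparameterization gives
$$
\mathcal E_*(M):=\inf\int_0^1\|\dot z\|^2\,dt=\inf\operatorname{Len}(z)^2 .
$$
We do not require the prompt parameters to vary continuously, which only strengthens the lower bounds.

These are the same-image action and endpoint cost that Zheng et al. use for vector features. They equal the Wasserstein quantities when a frozen residual coordinate keeps different images far enough apart. Weights can be approximated by repeating images, so uniform weights give the same suprema below.

### 3.3 The spread and the worst-case ratio

Define
$$
\ell_i=\log\frac{Z_i+\kappa_{P_1}(q_i)}{Z_i+\kappa_{P_0}(q_i)},
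$$
and call $\max_i\ell_i-\min_i\ell_i$ the *spread*. For $0<\Lambda<\infty$, let $\mathcal R(m,M,\Lambda)$ be the supremum of $\mathcal E_*(M)/D^2$ over all dimensions, all finite weighted data, and all endpoints with at most $m$ tokens and spread at most $\Lambda$. Let $\mathcal R^\circ(m,M,\Lambda)$ be the same supremum over prompt-only heads.

With $\sigma(s)=1/(1+e^{-s})$ and $\nu$ a compactly supported probability law, set
$$
\Gamma(\nu)=\left(\int_{\mathbb R}\Big(\int\sigma'(s-c)^2\,d\nu(s)\Big)^{1/2}dc\right)^{2},\qquad
\Gamma(\Lambda)=\sup_{\operatorname{supp}\nu\subset[0,\Lambda]}\Gamma(\nu).
$$
The number $\log\Gamma(\nu)$ is the order-two information of Sibson (1969) for input $\nu$ and additive logistic noise. Appendix A.1 shows that
$$
\Gamma(\Lambda)\le1+\frac\Lambda4,\qquad
\Gamma(\Lambda)=1+\frac{\Lambda^2}{12}+o(\Lambda^2)\ \ (\Lambda\to0),\qquad
\Gamma(\Lambda)\sim\frac\Lambda6\ \ (\Lambda\to\infty). \tag{1}
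$$

## 4 Method: Optimal Interpolation under a Token Budget

### 4.1 A path that needs no data

The *cross-fade* at time $t$ consists of the tokens of $P_0$ with gates multiplied by $1-t$ and those of $P_1$ with gates multiplied by $t$.

**Proposition 4.1 (Each image moves on its chord).** *With $c=\log\frac{1-t}{t}$, the cross-fade satisfies*
$$
z_i(t)=z_i(P_0)+\sigma(\ell_i-c)\big(z_i(P_1)-z_i(P_0)\big). \tag{2}
$$
*Its squared length is $\Gamma(\nu)D^2$, where $\nu$ gives mass $p_i|z_i(P_1)-z_i(P_0)|^2/D^2$ to $\ell_i$.*

Consequently, no convex loss of an image's head output rises above its larger endpoint value. If an affine classifier on this output strictly prefers the same class at both endpoints, it does so throughout.

### 4.2 The exact worst case and the doubling threshold

**Theorem 4.2 (Worst-case ratio of a shared softmax).** *For $M\ge m\ge2$ and $0<\Lambda<\infty$,*
$$
\mathcal R(m,M,\Lambda)=\begin{cases}\infty,&M<2m,\\ \Gamma(\Lambda),&M\ge2m.\end{cases}
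$$
*If all gates must equal one, the supremum is infinite for every $M$. The lower bounds need only scalar values and $d\le2$.*

For $M\ge2m$ the cost is thus bounded independently of the number of images, the dimensions and the content values. The infinite cases use *pins*, which are heavily weighted images on which the two endpoints agree. Suitable pins leave the cross-fade as the only route that does not disturb them. The proof is in Appendix A.2.

### 4.3 Without content, the cost persists up to a quadratic budget

A prompt-only head with a common query has no gap, because all images have the same output. The next theorem shows that query dependence alone recreates the full cost.

**Theorem 4.3 (The quadratic law).** *Let $M\ge m\ge2$ and $0<\Lambda<\infty$.*

*(a) Already with scalar values and $d=2m-1$,*
$$
\mathcal R^\circ(m,M,\Lambda)\ \ge\ \Big(1-\frac{14M}{m^2}\Big)\Gamma(\Lambda).
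$$

*(b) $\mathcal R^\circ(m,M,\Lambda)=1$ if and only if $M\ge m^2$.*

Combining this with Proposition 4.1 and (1) gives the following.

**Corollary 4.4 (From unbounded cost to no gap).** *If $2m\le M=o(m^2)$ as $m\to\infty$, then $\mathcal R^\circ(m,M,\Lambda)/\Gamma(\Lambda)\to1$ uniformly in $\Lambda$. Moreover, $\sup_\Lambda\mathcal R^\circ(m,M,\Lambda)$ is infinite for $m\le M<m^2/14$ and equals one for $M\ge m^2$.*

The proof of (a) has three steps.

1. Pins on the hypersurface $\{f_{P_0}=f_{P_1}\}$ force every prompt on a short path to act like a cross-fade whose parameter $c$ depends on the query.
2. Synchronizing the images would require $c$ to vary in almost every query direction. A bound on sparse multiples of a linear form shows that each such direction costs order $m$ tokens.
3. A trace inequality on the simplex converts the remaining directions into a potential function. This bounds the path length with the sharp leading constant.

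Appendices B and C carry out these steps.

### 4.4 What extends beyond one head

Consider a frozen transformer with $J$ layers and any number of heads. Each head receives $m$ prompt tokens whose keys and values do not depend on the image, as in prefix tuning and VPT-Deep. Let $\mathbf z=(\mathbf z^1,\dots,\mathbf z^J)$ list all head outputs at all content tokens of all images, with the weighted Euclidean norm.

The forward pass has the form $\mathbf z^j=F_P^j(\mathbf z^{<j})$. The map $F_P^j$ includes the frozen normalizations, mixing and feed-forward maps, and it depends only on the prompts of layer $j$. Put $\Psi(\mathbf z)^j=\mathbf z^j-F_{P_1}^j(\mathbf z^{<j})$.

**Proposition 4.5 (Layerwise cross-fading).** *Suppose that in each layer the log-ratios, evaluated at the hidden states of $P_0$, have spread at most $\Lambda$ over images, tokens and heads. Suppose also that, for some $\alpha>0$,*
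$$\alpha\|\mathbf z-\mathbf z'\|\le\|\Psi(\mathbf z)-\Psi(\mathbf z')\|\le\beta\|\mathbf z-\mathbf z'\|$$
*on the states produced by cross-fading layers. Then a path with $2m$ gated tokens per head has action at most $J(\beta/\alpha)^2\,\Gamma(\Lambda)\,\|\mathbf z(P_1)-\mathbf z(P_0)\|^2$.*

Since $\Psi$ is triangular with identity diagonal, $\beta/\alpha$ is bounded in terms of $J$ and the Lipschitz constants of the $F^j_{P_1}$. That bound can be exponential in $J$. The proof is in Appendix A.3.

## 5 Conclusion

With image-dependent queries, the token budget decides the worst-case cost of a transition. With gates, doubling the budget gives the optimal guarantee for a shared softmax. Removing content allows straight paths, but any constant-factor improvement on the cross-fade guarantee needs a quadratic budget.

These are worst-case statements, and the hard instances need not resemble trained models. We have not located the budget between $m^2/14$ and $m^2$ at which the prompt-only ratio becomes bounded uniformly in $\Lambda$. For deep networks we prove only an upper bound, and its reference distance involves all head outputs rather than the final readout alone.

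## References

- J. D'Angelo and J. Lebl. Pfister's theorem fails in the Hermitian case. arXiv:1010.3215, 2010.
- M. Forbes, A. Shpilka, I. Tzameret and A. Wigderson. Proof complexity lower bounds from algebraic circuit complexity. arXiv:1606.05050, 2016.
- T. Garipov et al. Loss surfaces, mode connectivity, and fast ensembling of DNNs. *NeurIPS*, 2018.
- J. He et al. Towards a unified view of parameter-efficient transfer learning. *ICLR*, 2022.
- L. Huang et al. CVPT: Cross visual prompt tuning. *ICCV*, 2025.
- M. Jia et al. Visual prompt tuning. *ECCV*, 2022.
- R. Kuditipudi et al. Explaining landscape connectivity of low-cost solutions for multilayer nets. *NeurIPS*, 2019.
- M. Laskowski. Vapnik–Chervonenkis classes of definable sets. *J. London Math. Soc.* 45, 1992.
- X. L. Li and P. Liang. Prefix-tuning: Optimizing continuous prompts for generation. *ACL*, 2021.
- C. Micchelli. A constructive approach to Kergin interpolation in $\mathbb R^k$. *Rocky Mountain J. Math.* 10, 1980.
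- A. Petrov, P. Torr and A. Bibi. When do prompting and prefix-tuning work? *ICLR*, 2024.
- R. Sibson. Information radius. *Z. Wahrscheinlichkeitstheorie verw. Geb.* 14, 1969.
- H. Usami, K. Hara, A. Tsuboi and N. Matsuda. Exact fusion of softmax attention heads can require exponentially many atoms. arXiv:2611.02943, 2026.
- V. Vapnik and A. Chervonenkis. On the uniform convergence of relative frequencies of events to their probabilities. *Theory Probab. Appl.* 16, 1971.
- A. Wilkie. Model completeness results for expansions of the ordered field of real numbers by restricted Pfaffian functions and the exponential function. *J. Amer. Math. Soc.* 9, 1996.
- C. Zheng, X. Xiao, C.-T. Liao, Q. Lan, J. Lin, T. Wang, H. Xu and X. Cao. Beyond endpoints: Bézier paths for vision foundation model adaptation. arXiv preprint, November 2026.

# Technical Appendices

## A Proofs for the shared softmax

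### A.1 The cross-fade and its constant

**Proof of Proposition 4.1.** The numerator and denominator of $z_i(t)$ are affine in $t$. Hence $z_i(t)$ is the average of $z_i(P_0)$ and $z_i(P_1)$ with weights in the ratio $(1-t):te^{\ell_i}$, which is (2). Its speed in the variable $c$ is $D(\int\sigma'(s-c)^2d\nu)^{1/2}$. Integration gives the length. ∎

The functional $\Gamma(\nu)$ is translation invariant. By dominated convergence it is weakly continuous on laws supported in $[0,\Lambda]$. The supremum $\Gamma(\Lambda)$ may therefore be taken over finitely supported laws, or over densities with compact support in $(0,\Lambda)$.

**Proof of (1).** For every positive integrable $\phi$, Cauchy–Schwarz gives
$$
\Gamma(\Lambda)\le\Big(\int\phi\Big)\max_{s\in[0,\Lambda]}\int\frac{\sigma'(s-c)^2}{\phi(c)}\,dc .
$$
We use three choices.

- $\phi(c)=\max_{s\in[0,\Lambda]}\sigma'(s-c)$ gives $1+\Lambda/4$.
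- $\phi(c)=\sigma'(\Lambda/2-c)$ gives $(1+2\cosh(\Lambda/2))/3=1+\Lambda^2/12+O(\Lambda^4)$.
- $\phi(c)=\exp(-\operatorname{dist}(c,[0,\Lambda])/\sqrt\Lambda)$ gives $(1+o(1))\Lambda/6$, since $\int\sigma'^2=1/6$.

The uniform law on $[0,\Lambda]$ matches the last estimate. For small $\Lambda$, put equal masses at $\pm\Lambda/2$. Let $U$ and $V$ be the half-sum and half-difference of $\sigma'(c\pm\Lambda/2)$, so that $|V|/U=O(\Lambda)$ uniformly. Since $\int\sigma''^2/\sigma'=1/3$,
$$
\sqrt{\Gamma(\nu)}=\int\sqrt{U^2+V^2}=1+\int\frac{V^2}{2U}+O(\Lambda^4)=1+\frac{\Lambda^2}{24}+o(\Lambda^2).\qquad∎
$$

### A.2 Proof of Theorem 4.2

All endpoint values in this proof are zero. A *probe* at $q$ is a pair of equally weighted images with query $q$, a common $Z>0$, and $A=\pm1$. Under any prompt, their features differ by $2/(Z+\kappa_P(q))$. Thus $\kappa_P(q)$ varies continuously along every admissible path.

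**The case $M\ge2m$.** Proposition 4.1 gives the upper bound. For the lower bound, take the common query $0$ and one-token endpoints with gates $1$ and $e^{\Lambda+2}$. As $Z$ ranges over $(0,\infty)$, the log-ratio $\ell$ ranges over $(0,\Lambda+2)$. Suitably weighted probes therefore realize any finitely supported $\nu$ on $[1,\Lambda+1]$.

Project an admissible path orthogonally onto the vectors that are antisymmetric in each probe. The projection stays on the embedded curve $\kappa\mapsto(\pm(Z_i+\kappa)^{-1})_i$, so it covers the arc between the endpoints. That arc is the cross-fade. Hence $\mathcal E_*(M)\ge\Gamma(\nu)D^2$.

**A criterion for an infinite ratio.** Suppose $\kappa_{P_0}=\kappa_{P_1}$ on a finite set $T$, and a number $\xi$ lies strictly between $\kappa_{P_0}(q_*)$ and $\kappa_{P_1}(q_*)$. Suppose also that no sequence of permitted prompts satisfies
$$
\kappa_{P_n}\to\kappa_{P_0}\text{ on }T,\qquad \kappa_{P_n}(q_*)=\xi. \tag{3}
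$$
Put probes on $T$ and at $q_*$, the latter with $Z$ so large that the spread is at most $\Lambda$. Every admissible path reaches the value $\xi$ at $q_*$. At that time some probe on $T$ is displaced by at least a fixed positive amount. Increasing the weights on $T$ sends the minimum length to infinity and leaves $D$ unchanged.

Take $d=2$, and identify a prompt with the measure that has mass $g_j$ at $(X,Y)=(e^{k_{j1}},e^{k_{j2}})$. Then $\kappa_P(a,b)=\int X^aY^b$.

**The case $M<2m$.** For $j=1,\dots,m$, let $P_0$ put mass $\binom{m-1}{j-1}$ at $(j,1)$ if $j$ is odd and at $(j,2)$ if $j$ is even. Let $P_1$ exchange the two rows. Set
$$
T=\{(a,0):0\le a\le2m\}\cup\{(0,b):0\le b\le4\}\cup\{(a,1):0\le a\le m-2\},\qquad q_*=(m-1,1),
$$
with $a,b$ integers. The measures have the same marginals. The sum $\sum_j(-1)^j\binom{m-1}{j-1}j^a$ vanishes for $a\le m-2$ and is nonzero for $a=m-1$. So the endpoints agree on $T$ and differ at $q_*$. Let $\xi$ be the average of their values there.

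Assume (3) holds with at most $2m-1$ atoms. The integrals of $\prod_j(X-j)^2$ and $(Y-1)^2(Y-2)^2$ tend to zero. A subsequence therefore converges weakly to a measure $\pi$ on the $m\times2$ grid, with at most $2m-1$ atoms and the marginals of $P_0$. The moments $X^aY$ with $a\le m-1$ converge too, because they are $o(X^{2m}+Y^4)$ at infinity.

Let $d_j$ be the mass of $\pi-P_0$ at $(j,2)$, so that its mass at $(j,1)$ is $-d_j$. Then $\sum_jd_jj^a=0$ for $a\le m-2$. This Vandermonde system has a one-dimensional kernel, so $\pi=(1-t)P_0+tP_1$. The value at $q_*$ forces $t=1/2$. But then $\pi$ has $2m$ atoms, a contradiction.

**Unit gates.** Let $P_0$ have atoms $(j,j)$ and $P_1$ have atoms $(j,m+1-j)$. Take $T=\{(a,0),(0,a):1\le a\le2m+1\}$ and $q_*=(1,1)$. The endpoint values at $q_*$ are distinct integers, so choose a half-integer $\xi$ between them.

Under (3), the integral of $X\prod_j(X-j)^2$ tends to zero, and likewise for $Y$. Each of the at most $M$ unit atoms then approaches $\{0,\dots,m\}^2$. Hence $\int XY$ approaches the integers, a contradiction. ∎

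### A.3 Proof of Proposition 4.5

Cross-fade the layers one at a time, from the last to the first. While layer $j$ fades, the earlier layers still use $P_0$, so $\Psi^{<j}$ is constant. The later layers already use $P_1$, so $\Psi^{>j}=0$.

The block $\Psi^j$ is a translate of a cross-fade with fixed inputs. It runs from $r_j=\Psi(\mathbf z(P_0))^j$ to zero. Applying (2) to each image, token and head bounds its length by $\sqrt{\Gamma(\Lambda)}\,\|r_j\|$. Since $\Psi(\mathbf z(P_1))=0$,
$$
\alpha\operatorname{Len}(\mathbf z)\le\sqrt{\Gamma(\Lambda)}\sum_j\|r_j\|\le\sqrt{J\,\Gamma(\Lambda)}\;\beta\,\|\mathbf z(P_1)-\mathbf z(P_0)\|.
$$
Traversing the path at constant speed completes the proof. ∎

## B Sparse multiples and limits of prompts

An *exponential polynomial* is a finite sum $\sum_\gamma h_\gamma(q)e^{\gamma\cdot q}$ with real exponents $\gamma$ and real polynomials $h_\gamma$. An *invariant space* is a finite-dimensional, translation-invariant space of these functions. It is the direct sum of the joint generalized eigenspaces of the partial derivatives. In particular, it involves at most as many exponents as its dimension.

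### B.1 Multiples of a linear form

Let $L=\sum_{j=1}^mc_je^{x_j}$ with every $c_j\ne0$. We use two elementary facts.

**(F1)** A nonzero multiple of $L$ has at least $m$ distinct $x$-exponents. Indeed, its Newton polytope has an $(m-1)$-simplex as a Minkowski summand.

**(F2)** Let $B$ be a finite set of exponents. Call $j$ *private* for $\beta\in B$ if $\beta+e_j$ has no other representation $\beta'+e_{j'}$ with $\beta'\in B$. Each $\beta'\ne\beta$ rules out at most one index, so $\beta$ has at least $m-|B|+1$ private indices.

**Lemma B.1 (Many terms in the cofactor).** *Let $L=t_1+\dots+t_m$ and $1\le s\le m$. If a real Laurent polynomial $b$ in $t_1,\dots,t_m$ has at least $s$ terms, then $bL$ has at least $s(m-s)/2$ terms.*

**Proof.** Write $|\cdot|$ for the number of terms. We induct on $s$, for all $m$ at once. The case $s=1$ follows from (F1). Let $s\ge2$. After multiplication by a monomial, $b$ is a polynomial divisible by no variable. Put $F=bL$.

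Some variable occurs in at least $m/2$ terms of $F$. Otherwise each $\partial_jF-\partial_{j'}F=(\partial_jb-\partial_{j'}b)L$ has fewer than $m$ terms, and so vanishes by (F1). Then $F$ is a polynomial in $L$, of degree at least two because $b$ is not constant. Its top homogeneous part has at least $m$ terms containing $t_1$, a contradiction.

Call that variable $t_m$. Let $b_0\ne0$ and $L_0$ be the restrictions of $b$ and $L$ to $t_m=0$, and put $s_0=|b_0|$. The terms of $F$ free of $t_m$ form $b_0L_0$. If $s_0\ge s-1$, induction in $m-1$ variables gives
$$|F|\ge \frac m2+\frac{(s-1)(m-s)}2\ge \frac{s(m-s)}2.$$
If $s_0\le s-2$, write $F=(b-b_0)L+t_mb_0+b_0L_0$. Every term of the first two summands contains $t_m$. Induction for $b-b_0$ and (F2) for $b_0L_0$ give
$$
|F|\ge\frac{(s-s_0)(m-s+s_0)}2-s_0+s_0(m-s_0)\ge\frac{s(m-s)}2 .\qquad∎
$$

**Lemma B.2 (Division reduces dimension).** *Let $m\ge2$, and let $E$ be an invariant space in $x\in\mathbb R^m$ and possibly further variables, with $\dim E\le m^2/14$. Then all exponential polynomials $g$ with $gL\in E$ lie in one invariant space of dimension at most $2\dim E/m$.*

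**Proof.** Group by $x$-exponent, writing $E=\bigoplus_\gamma E_\gamma e^{\gamma\cdot x}$ and $g=\sum_\beta g_\beta e^{\beta\cdot x}$. Each $E_\gamma$ is translation invariant. The functions $g$ in question form a finite-dimensional space. Let $B$ be the set of exponents occurring in it. A generic member $g$ contains all of them.

Suppose $|B|\ge\lfloor m/2\rfloor$. Replace the coefficients $g_\beta$ by their values at a point where none vanishes. This gives an exponential sum $b$ with $|B|$ terms such that $bL$ has at most $\dim E$ terms. Translate the classes of $B$ modulo $\mathbb Z^m$ to widely separated positions in $\mathbb Z^m$, and put $t_j=c_je^{x_j}$. Neither count changes. Lemma B.1 with $s=\lfloor m/2\rfloor$ now gives $\dim E\ge(m^2-1)/8>m^2/14$, a contradiction.

So $|B|<m/2$, and each $\beta\in B$ has more than $m/2$ private indices. Let $G_\beta$ be the intersection of the $E_{\beta+e_j}$ over these indices. Then $g_\beta\in G_\beta$ for every $g$. Private exponents are all distinct, so $\frac m2\sum_\beta\dim G_\beta\le\dim E$. The space $\bigoplus_\beta G_\beta e^{\beta\cdot x}$ has the required properties. ∎

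### B.2 Limits with unbounded parameters

**Lemma B.3 (Piecewise limits).** *Let $P_n$ be prompts on $\mathbb R^d$ with at most $M$ tokens. Along a subsequence, there are finitely many clusters $C$, each equipped with:*

- *an invariant space $E_C$, where $\sum_C\dim E_C\le M$;*
- *a nonzero pair $(w_C,\kappa_C)$ with components in $E_C$, where $\kappa_C\equiv0$ or $\kappa_C>0$;*
- *affine functions $h_{C,n}$.*

*There is also a union $\mathcal H$ of at most $M^2$ hyperplanes such that on each component of $\mathbb R^d\setminus\mathcal H$ one cluster $C$ wins. This means that, pointwise on the component,*
$$
h_{C,n}-h_{C',n}\to+\infty\quad(C'\ne C),\qquad e^{-h_{C,n}}(w_{P_n},\kappa_{P_n})\to(w_C,\kappa_C).
$$

**Proof.** We pass to subsequences freely. Fix the number of tokens, and arrange that each difference of keys either converges or tends to infinity in norm. Convergence partitions the tokens into clusters. Choose a key $k_{C,n}$ from each cluster, and let $E_{C,n}$ be the span of $e^{(k_{j,n}-k_{C,n})\cdot q}$ for $j\in C$. We may assume its dimension is constant.

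In each coordinate, the members of $E_{C,n}$ satisfy a monic constant-coefficient differential equation of order $|C|$ whose real roots converge. Let $\|f\|_*$ be the Euclidean norm of the derivatives $\partial^\alpha f(0)$ with all $\alpha_i<|C|$. The equations give $|\partial^\alpha f(0)|\le K_0^{|\alpha|}\|f\|_*$ for every $\alpha$, with $K_0$ independent of $n$.

Hence orthonormal bases of $E_{C,n}$ converge locally uniformly with all derivatives. Their limits span a space $E_C$ that is closed under differentiation and satisfies the limiting equations. It is therefore an invariant space of dimension at most $|C|$.

Write the contribution of $C$ to $(w_{P_n},\kappa_{P_n})$ as $e^{h_{C,n}}S_{C,n}$, where $h_{C,n}$ is affine with gradient $k_{C,n}$ and $\|S_{C,n}\|_*=1$. Let $(w_C,\kappa_C)\neq0$ be the limit of $S_{C,n}$. The last component of $S_{C,n}$ is positive with uniformly bounded logarithmic gradient, so its limit is identically zero or positive.

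For $C\ne C'$, the function $(h_{C,n}-h_{C',n})/|k_{C,n}-k_{C',n}|$ converges to a nonconstant affine function or to $\pm\infty$. Let $\mathcal H$ be the union of the zero sets of the finite limits. Off $\mathcal H$, every $h_{C,n}-h_{C',n}$ tends to $\pm\infty$, with a sign that is constant on components. The largest cluster in the resulting order wins. ∎

## C Proofs for the prompt-only head

In C.1–C.4 we assume $m\le M<m^2/14$, since otherwise Theorem 4.3(a) is trivial. Thus $m\ge15$. Put $\vartheta=1-14M/m^2>0$.

### C.1 Endpoints with a rigid agreement set

Let $H=\{y\in\mathbb R^m:\sum_jy_j=0\}$ and $H_0=\{u\in H:u_1=0\}$. Queries are pairs $q=(x,y)\in\mathbb R^m\times H$, and directions in $H$ always act on $y$. For $R>0$ and $0<\delta<1/2$, define two $m$-token prompts by
$$
\kappa_0=\sum_je^{x_j},\quad w_0=e^{x_1}+e^{x_2}-\sum_{j\ge3}e^{x_j},\qquad
\kappa_1=\sum_je^{y_j-R},\quad w_1=\delta e^{y_1-R}.
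$$
Write $f_0=w_0/\kappa_0$, $f_1=w_1/\kappa_1\in(0,\delta)$ and $\ell=\log(\kappa_1/\kappa_0)$. The set $\Sigma=\{f_0=f_1\}$ is a smooth analytic hypersurface, because $\partial_{x_1}f_0>0$.

**Lemma C.1 (Rigidity).** *Let $E$ be an invariant space with $\dim E\le M$. Suppose a nonzero pair $(w,\kappa)\in E^2$ satisfies $w=f_0\kappa$ on a nonempty relatively open subset of $\Sigma$. Then $\dim E\ge m/2$, $\kappa\not\equiv0$, and*
$$
(w,\kappa)=a\,(w_0,\kappa_0)+b\,(w_1,\kappa_1). \tag{4}
$$
*Here $a,b$ are exponential polynomials, both constant along a subspace of $H_0$ of codimension at most $4\dim E/m$.*

**Proof.** Extend the members of $E$ to $\mathbb R^{2m}$ by projecting $y$ onto $H$. This preserves the hypotheses, since $f_1$ is unchanged by the projection.

*Divisibility.* The function $Q=w_1\kappa_0-w_0\kappa_1$ is a bilinear form of rank two in $X_j=e^{x_j}$ and $Y_j=e^{y_j}$, so it is an irreducible polynomial. The smooth part $V$ of its zero set in $(\mathbb C^*)^{2m}$ is therefore connected.

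For generic fixed $X$, the equation $Q=0$ defines a hyperplane in $Y$ with no zero coefficient. Since $m\ge3$, it contains a loop on which any chosen $Y_j$ winds once around zero and no other coordinate winds. The same holds for each $X_j$. Hence the preimage $\widetilde V\subset\mathbb C^{2m}$ of $V$ under the exponential map is a connected complex manifold.

Let $F$ be an exponential polynomial that vanishes on an open piece of $\Sigma$. By the identity theorem it vanishes on $\widetilde V$. Write
$$F(\zeta)=\sum_{\gamma,\alpha}\zeta^\alpha e^{\gamma\cdot\zeta}F_{\gamma,\alpha}(e^\zeta),$$
with Laurent polynomials $F_{\gamma,\alpha}$ and exponents $\gamma$ distinct modulo $\mathbb Z^{2m}$. For $\zeta\in\widetilde V$, we have $F(\zeta+2\pi in)=0$ for all $n\in\mathbb Z^{2m}$. The functions $n\mapsto(\zeta+2\pi in)^\alpha e^{2\pi i\gamma\cdot n}$ are linearly independent. So every $F_{\gamma,\alpha}$ vanishes on $V$ and is divisible by $Q$. Thus $F/Q$ is an exponential polynomial.

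It follows that $w\kappa_0-\kappa w_0=bQ$ and $\kappa w_1-w\kappa_1=aQ$ for exponential polynomials $a,b$. Solving these two equations gives (4).

*Directions for $b$.* The restrictions $f(x,\cdot)$, for $f\in E$ and all $x$, lie in the single invariant space $E'=\{f(0,\cdot):f\in E\}$. Therefore $b(x,\cdot)Q(x,\cdot)\in E'$. Moreover,
$$
Q=e^{-R}\kappa_0\Big[(\delta-f_0)e^{y_1}-f_0\sum_{j\ge2}e^{y_j}\Big].
$$
When $0<f_0(x)<\delta$, this is a nonzero constant times a translate of $L=e^{y_1}-\sum_{j\ge2}e^{y_j}$. By Lemma B.2, the functions $b(x,\cdot)$ for all such $x$ lie in one invariant space $\mathcal B$ with $\dim\mathcal B\le2\dim E/m$.

Let $W_1\subset H_0$ be the kernel of the linear map that sends $u$ to the functional $g\mapsto\partial_ug(0)$ on $\mathcal B$. Its codimension is at most $\dim\mathcal B$. For $u\in W_1$, translation invariance shows that $\partial_u$ annihilates $\mathcal B$. So $\partial_ub=0$ on an open set, and hence everywhere.

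*Directions for $a$.* For $u\in W_1$ we also have $\partial_uw_1=0$. Thus (4) gives $w_0\,\partial_ua=\partial_uw\in E$. By Lemma B.2 with $L=w_0$, the map $u\mapsto\partial_ua$ on $W_1$ has rank at most $2\dim E/m$. Its kernel $W$ is the required subspace.

*The remaining claims.* If $b\ne0$, then $\mathcal B\ne0$. If $b=0$, then $0\ne aw_0\in E$. In both cases Lemma B.2 gives $2\dim E/m\ge1$.

Finally, suppose $\kappa\equiv0$, so that $b\ne0$. Since $\dim W\ge m-2-4M/m>0$, we can differentiate $a\kappa_0+b\kappa_1=0$ along a nonzero $u\in W$. This gives $b\,\partial_u\kappa_1=0$, which is impossible. ∎

### C.2 Pins force a cross-fade in most directions

Fix a probability density $\nu$ with compact support in $(0,\Lambda)$. Let $K=\{y\in H:\max_jy_j\le1\}$, a regular simplex with facets $K_j=K\cap\{y_j=1\}$. Draw independently:

- a level $s\sim\nu$ and a uniform point $Y\in\partial K$, and put $y=(R+s)Y$;
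- a vector $x(0)$ such that $(2e^{x_1},2e^{x_2})$ and $(2e^{x_j})_{j\ge3}$ are independent uniform probability vectors.

For $|t|<1$, obtain $x(t)$ by adding $\log(1+t)$ to the first two coordinates of $x(0)$ and $\log(1-t)$ to the others. Then $\kappa_0(x(t))=1$ and $f_0(x(t))=t$. Define a moving query and a nearby point of $\Sigma$ by
$$
q=(x(-\delta),y),\qquad q^*=(x(f_1(y)),y).
$$
Both lie within $O(\delta)$ of $(x(0),y)$. Both have $\ell=\log\sum_je^{y_j}-R$, which tends to $s$ almost surely as $R\to\infty$. For large $R$, let $\mu$ be the law of $q$ conditioned on $0<\ell<\Lambda$, and write $\|\cdot\|_\mu$ for its $L^2$ norm.

The *progress* $\tau_P$ of a prompt is $(f_P-f_0)/(f_1-f_0)$ clipped to $[0,1]$. A *ridge* is a Borel function $c:\mathbb R^m\times H\to[-\infty,\infty]$ that is constant along a subspace of $H_0$ of codimension at most $6M/m$. Its progress is $\tau_c=\sigma(\ell-c)$. The ridges $c\equiv+\infty$ and $c\equiv-\infty$ have the progress of the two endpoints.

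**Lemma C.2 (Pinned prompts are close to ridges).** *Given a large $R$ and $0<\varepsilon<1$, there are $\delta,\rho>0$ and a finite set $T\subset\Sigma\cap\{0<\ell<\Lambda\}$ with the following property. If $P$ has at most $M$ tokens and $|f_P-f_0|\le\rho$ on $T$, then $\|\tau_P-\tau_c\|_\mu\le\varepsilon$ for some ridge $c$.*

**Proof.** The conditioned law of $(x(0),y)$ does not depend on $\delta$. It gives mass zero to every hyperplane, because $y$ has a density and the coordinates of $x(0)$ are affinely independent analytic functions on a product of simplices. By tightness and compactness, the mass of the $r$-neighborhood of a hyperplane tends to zero with $r$, uniformly over hyperplanes. Choose $\delta$ so that any $M^2$ hyperplanes meet the segment $[q,q^*]$ with probability at most $\varepsilon^2/2$.

Put $\Sigma'=\Sigma\cap\{0<\ell<\Lambda\}$, and suppose that no pair $(T,\rho)$ works. Then there are prompts $P_n$ with $f_{P_n}\to f_0$ on a countable dense subset of $\Sigma'$, each at distance greater than $\varepsilon$ from all ridges. Apply Lemma B.3, and call a cluster *pinned* if it wins on a component that meets $\Sigma'$.

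A pinned cluster satisfies $w_C=f_0\kappa_C$ on an open piece of $\Sigma$. Lemma C.1 then gives $\kappa_C>0$ and cofactors $a_C,b_C$. At each query at least one cofactor is positive, so $c_C=\log([a_C]_+/[b_C]_+)\in[-\infty,\infty]$ is defined. Off $\Sigma$,
$$
\frac{w_C/\kappa_C-f_0}{f_1-f_0}=\frac{b_C\kappa_1}{a_C\kappa_0+b_C\kappa_1},
$$
and clipping this to $[0,1]$ gives $\sigma(\ell-c_C)$.

Define $c_n(q)=c_C(q)$, where $C$ maximizes $h_{C,n}(q)$ among pinned clusters and ties are broken in a fixed order. Intersect the subspaces from Lemma C.1 with the kernels of the linear parts of these $h_{C,n}$. The function $c_n$ is constant along the intersection. Since $\dim E_C\ge m/2$, its codimension in $H_0$ is at most
$$
\sum_{C\text{ pinned}}\Big(\frac{4\dim E_C}m+1\Big)\le\frac{6M}m .
$$
So $c_n$ is a ridge.

If $[q,q^*]$ misses $\mathcal H$, the winner at $q$ is pinned, and $\tau_{P_n}(q)-\tau_{c_n}(q)\to0$. Bounded convergence gives $\limsup_n\|\tau_{P_n}-\tau_{c_n}\|_\mu^2\le\varepsilon^2/2$, a contradiction. ∎

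### C.3 A potential for ridges

**Lemma C.3 (Trace identity on the simplex).** *Let $W\subset H$ be a nonzero subspace, let $\Pi$ be the orthogonal projection of $\mathbb R^m$ onto $W$, and put $\eta=\dim W/(m-1)$. Set $\omega(y)=(\Pi y)_j$ on $K_j$. Let $U$ be uniform in $K$ and $Y$ uniform on $\partial K$. For every bounded Borel function $G$ that is constant along $W$,*
$$
\mathbb E\,G(U)=\eta^{-1}\,\mathbb E[G(Y)\omega(Y)],\qquad \mathbb E\,\omega(Y)^2=\eta .
$$

**Proof.** For smooth $G$, the field $G(y)\Pi y$ on $H$ has divergence $G\dim W$. Apply the divergence theorem on $K$, and divide by the same identity for $G=1$ and $W=H$. This gives the first formula. Its two sides define finite signed measures on $H/W$ that agree on smooth functions, so it holds for bounded Borel $G$ as well.

On $K_j$, write $Y=\mathbf 1-m\lambda$, with $\lambda$ uniform among probability vectors having $\lambda_j=0$. Then $\mathbb E\lambda_i\lambda_{i'}=(1+\mathbf 1_{i=i'})/(m(m-1))$ for $i,i'\ne j$. Since $\Pi\mathbf 1=0$ and $\Pi^2=\Pi$,
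$$
\mathbb E[\omega^2\mid K_j]=\frac m{m-1}\Big[\Big(\sum_{i\ne j}\Pi_{ji}\Big)^2+\sum_{i\ne j}\Pi_{ji}^2\Big]=\frac m{m-1}\,\Pi_{jj}.
$$
Averaging over $j$ gives $\eta$. ∎

Consider the curve $c\mapsto\sigma(\cdot-c)$ in $L^2(\nu)$, and let $\mathcal L(c)$ be the length of its part over $[c,+\infty]$. For a ridge $c$, define
$$
\Phi(c)=\mathbb E\,\mathcal L\big(c(x(-\delta),RU)\big),
$$
with $U$ uniform in $K$ and independent of $x$. Then $\Phi(+\infty)=0$ and $\Phi(-\infty)=\sqrt{\Gamma(\nu)}$. This potential reads the ridge inside the simplex, although the data lie only near its boundary.

**Lemma C.4 (The potential changes slowly).** *For ridges $c,c'$ and $\Delta=\|\tau_c-\tau_{c'}\|_\mu$,*
$$
|\Phi(c)-\Phi(c')|\le\vartheta^{-1/2}\Delta+C_0\Delta^2+o(1)\qquad(R\to\infty).
$$
*The constant $C_0$ depends only on $m,M,\Lambda$. The error is uniform in $c,c'$ and $\delta$.*

**Proof.** Both ridges are constant along a subspace $W$ of dimension at least $m-2-12M/m$. Since $M\ge m$, the number $\eta$ of Lemma C.3 satisfies $\eta\ge1-2/m-12M/m^2\ge\vartheta$. Suppress $x$ from the notation, although all expectations average over it, and put
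$$
F_s(y)=\sigma(s-c(y))-\sigma(s-c'(y)),\qquad G(y)=\Big(\int F_s(y)^2\,d\nu(s)\Big)^{1/2}.
$$
These functions are bounded by one and constant along $W$.

*From arcs to chords.* In the parameter $t=\sigma(-c)\in[0,1]$, the curve is $te^s/(1-t+te^s)$. Its first derivative is at least $e^{-\Lambda}$ for every $s$, and its second derivative is bounded. So an arc exceeds its chord by at most a constant times the squared chord. Hence, for some $C_1$ depending only on $\Lambda$,
$$
|\mathcal L(c(y))-\mathcal L(c'(y))|\le G(y)+C_1G(y)^2. \tag{5}
$$

*Matching the levels.* Call a facet $K_j$ *good* if $\Pi_{jj}\ge1/R$. For a good facet, $u=\Pi e_j/\Pi_{jj}$ lies in $W$ and has $u_j=1$ and $|u|\le\sqrt R$. The simplices $RK_j+su$ and $(R+s)K_j$ lie in the same hyperplane of $H$. They have size of order $R$, and their vertices differ by $O(\sqrt R)$. Their uniform laws are therefore within $O(R^{-1/2})$ in total variation.

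Since $F_s(RY)=F_s(RY+su)$, averaging over $s$, $x$ and the good facets gives
$$
\mathbb E\big[G(RY)^2\mathbf 1_{\rm good}\big]\le\mathbb E\,F_s((R+s)Y)^2+O(R^{-1/2})\le\Delta^2+o(1). \tag{6}
$$
The last step uses that $\sigma$ is Lipschitz, that $\ell\to s$ in probability, and that the conditioning event has probability tending to one. None of these depends on $c,c'$ or $\delta$.

*From the boundary to the interior.* On the other facets, $|\omega(Y)|\le\sqrt{\Pi_{jj}}\,|Y|=O(R^{-1/2})$. Everywhere, $|\omega|\le m$. Apply Lemma C.3 to $G(R\,\cdot)$ and to its square. By (6) and Cauchy–Schwarz,
$$
\mathbb E\,G(RU)\le\eta^{-1/2}\Delta+o(1),\qquad \mathbb E\,G(RU)^2\le m\eta^{-1}\Delta^2+o(1).
$$
Averaging (5) over $y=RU$ proves the lemma. ∎

### C.4 Proof of Theorem 4.3(a)

Fix $\nu$ and an integer $n\ge2$, and put $\varepsilon=n^{-2}$. Choose $R$ so that the error in Lemma C.4 is at most $\varepsilon$. Then choose $\delta,\rho,T$ from Lemma C.2.

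**Finite data.** A family of sets definable in the real exponential field has finite VC dimension (Wilkie, 1996; Laskowski, 1992). Empirical frequencies converge uniformly on such a family (Vapnik & Chervonenkis, 1971). Apply this to the superlevel sets of $(\tau_P-\tau_{P'})^2$, where $P,P'$ range over prompts with at most $M$ tokens. Sampling from $\mu$ yields queries $q_1,\dots,q_{N'}$ such that, for all $P,P'$,
$$
\|\tau_P-\tau_{P'}\|_\mu^2\le\frac1{N'}\sum_i\big(\tau_P(q_i)-\tau_{P'}(q_i)\big)^2+\varepsilon^2 .
$$
Give $q_i$ the weight $1/\big(N'(f_1(q_i)-f_0(q_i))^2\big)$, and give each point of $T$ the weight $\Gamma(\Lambda)/\rho^2$. These data have $D=1$ and spread at most $\Lambda$. Since clipping is a contraction,
$$
\|\tau_P-\tau_{P'}\|_\mu\le\|z(P)-z(P')\|+\varepsilon. \tag{7}
$$

**The length bound.** Let an admissible path have length $\lambda$. We may assume $\lambda^2\le\Gamma(\Lambda)$, since longer paths already satisfy the claim. The weights on $T$ then force $|f_P-f_0|\le\rho$ there along the whole path.

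Cut the path into $n$ arcs of equal length. Choose ridges $c_0,\dots,c_n$ for the division points by Lemma C.2, taking $c_0\equiv+\infty$ and $c_n\equiv-\infty$. By (7), consecutive ridges have $\Delta\le\lambda/n+3\varepsilon$. Summing Lemma C.4 gives
$$
\sqrt{\Gamma(\nu)}\le n\Big[\vartheta^{-1/2}\Big(\frac\lambda n+3\varepsilon\Big)+C_0\Big(\frac\lambda n+3\varepsilon\Big)^2+\varepsilon\Big]=\vartheta^{-1/2}\lambda+O(1/n).
$$
The implied constant depends only on $m,M,\Lambda$. Letting $n\to\infty$ gives $\mathcal R^\circ(m,M,\Lambda)\ge\vartheta\,\Gamma(\nu)$. Taking the supremum over $\nu$ completes the proof. ∎

### C.5 Proof of Theorem 4.3(b)

**Sufficiency.** For each token $(k,v,g)$ of $P_0$ and each token $(k',v',g')$ of $P_1$, form a token with key $k+k'$, value $(1-t)v+tv'$ and gate $gg'$. This is the product construction recorded by Usami et al. (2026). It has at most $m^2$ tokens and output $(1-t)f_{P_0}+tf_{P_1}$, so its action is $D^2$.

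**Necessity.** On queries $(x,y)\in\mathbb R^{2m}$, let $P_0$ have logits $x_j$ and values $e_j\in\mathbb R^{2m}$. Let $P_1$ have logits $y_j$ and values $e_{m+j}$. Fix an open ball on which the spread is at most $\Lambda$, and a dense sequence in it.

Suppose that on every initial segment of this sequence, the midpoint $\bar f=(f_{P_0}+f_{P_1})/2$ is a limit of outputs with at most $M$ tokens. A diagonal choice and Lemma B.3 give a nonzero pair $(w,\kappa)$ with components in an invariant space of dimension at most $M$. It satisfies $w=\kappa\bar f$ on an open set, and hence everywhere. In particular $\kappa\ne0$. Coordinates $1$ and $m+1$ give
$$
\kappa=2e^{-x_1}w^{(1)}\sum_je^{x_j}=2e^{-y_1}w^{(m+1)}\sum_je^{y_j}.
$$
By (F1), $\kappa$ has at least $m$ distinct $y$-exponents. The coefficient of each is a nonzero multiple of $\sum_je^{x_j}$, and so has at least $m$ distinct $x$-exponents. Therefore $M\ge m^2$.

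If $M<m^2$, it follows that on some finite data set the midpoint lies at a distance $\rho>0$ from all attainable features. As in the midpoint certificate of Zheng et al., every admissible path then has action at least
$$
2\|z(\tfrac12)-z(0)\|^2+2\|z(1)-z(\tfrac12)\|^2\ge D^2+4\rho^2 .
$$
Thus $\mathcal R^\circ(m,M,\Lambda)>1$. ∎
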